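\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ty}{\tilde y}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Leaf-Size Exponents for the Robustness of\\ Decision Trees under Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimum leaf size $k$ is a standard protection of decision trees against label noise. The usual justification is that a majority of $k$ noisy labels is wrong with probability about $e^{-kI}$, where $I$ is the Chernoff exponent. This argument does not apply to a learnt tree, whose leaves are chosen using the same labels. We determine exactly what that choice can cost. For the worst of all trees with leaves of at least $k$ points, and uniformly in the sample size, the expected mass of wrongly labeled leaves is at most $e^{-kI/D_0+o(k)}$. Here $D_0=1$ for axis-parallel trees when the feature density is bounded above and below. We have $D_0=d$ for axis-parallel trees under arbitrary distributions on $\R^d$, and also for oblique trees under such a density. All three exponents are exact, and in the remaining case there is no exponential bound. As a consequence, under such a density the greedy oblique Gini tree with a fixed leaf size learns every target, under any non-uniform noise bounded away from $1/2$, up to an error exponentially small in the leaf size.
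\end{abstract}

\section{Introduction}

Decision trees are often trained on data in which many labels are wrong. A common safeguard is to require at least $k$ examples in every leaf and to predict by majority vote. In practice $k$ is a modest constant, which is not increased when more data become available. It is therefore natural to ask how much protection a fixed leaf size gives.

\citet{ghosh} showed that symmetric label noise does not change the split preferred by the Gini, misclassification and twoing criteria in the large sample limit. They also proved (their Lemma~7) that the vote at a given leaf fails with probability at most $\delta$ if
\begin{equation}\label{eq:gms}
k\ \ge\ \frac{2}{\rho^2(1-2\eta)^2}\ln\frac1\delta ,
\end{equation}
where $\eta$ is the noise rate and $\rho$ is the margin of the noise-free majority. Their experiments suggest that this describes the whole tree: small leaves were not robust even with much data, while leaves of 50 points coped with 30\% noise. However, \eqref{eq:gms} concerns a leaf that is fixed before the noise is drawn. The last splits of a tree are made at nodes of bounded size, where no large sample limit applies, and a greedy learner is rewarded there for gathering flipped labels together. Moreover, as the sample size $n$ grows with $k$ fixed, sets of $k$ flipped points that could serve as a leaf become abundant.

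The existing theory of label-dependent partitions does not settle the question. The classical consistency theorems for trees assume $k/\ln n\to\infty$, or $o(n/\ln n)$ leaves \citep{cart,lugosi}; see \citet{zhao} for related work on rectangular histograms. Capacity bounds \citep{mansour,leboeuf} involve the ratio of the number of leaves to $n$. Even with all logarithms removed, such bounds cannot give an error below order $1/k$. The closest result is the adaptive concentration theorem of \citet{wagerwalther}. It controls every leaf of every balanced axis-parallel tree, for a density bounded above and below, but it needs $k$ to grow faster than $\ln n\,\ln\ln n$. Honest trees avoid the difficulty by labeling the leaves with separate data \citep{wagerathey,bladt}. Finally, \citet{blanc} prove that greedy trees tolerate even adversarial corruption, provided its rate is small compared with the target error.

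In this paper we show that a fixed leaf size gives exponential protection to \emph{every} tree, however it was grown, and we find the exact exponent. Let $I$ be the Chernoff exponent of a single leaf fixed in advance. In $d\ge2$ dimensions, the worst-case mass of wrongly labeled leaves decays in $k$ at the following exponential rates, uniformly in $n$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & density bounded above and below & arbitrary distribution\\
\midrule
axis-parallel trees & $I$ & $I/d$\\
oblique trees & $I/d$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
In the first case, looking at the labels costs nothing in the exponent, and \eqref{eq:gms} is valid for learnt trees when $\delta$ is small. In the two intermediate cases the leaf size must be multiplied by exactly $d$. No assumption is made on the labels, the depth or the balance of the tree. We then apply the result to greedy Gini trees under class conditional and non-uniform noise, the two noise models that \citet{ghosh} left open.

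\section{Label Noise and Robustness of Leaves}

We consider binary trees and two classes. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$ or $k$. Expectations of suprema are outer expectations.

\subsection{Label Noise}

Let $\xx\in\R^d$ be the feature vector, with distribution $\mu$. Let $y\in\{-1,1\}$ be its true label and $\ty\in\{-1,1\}$ its noisy label. The learner sees an iid sample $S=((\xx_i,\ty_i))_{i\le n}$. For $0<\eta<1/2$, the noise is \emph{bounded by $\eta$} if $\Pr[\ty\ne y\mid \xx,y]\le\eta$. This includes non-uniform noise, whose rate is an arbitrary function of $\xx$. The noise is \emph{class conditional} if this probability depends only on $y$, and \emph{symmetric} if it always equals $\eta$.

Let $Q=[0,1]^d$. We say that $\mu$ has a \emph{$B$-bounded density} if it is supported on $Q$ and has a density between $1/B$ and $B$ there.

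\subsection{Trees with a Minimum Leaf Size}

In an \emph{oblique} tree, each internal node divides its cell by an open or closed half-space and its complement. The tree is \emph{axis-parallel} if every such half-space is defined by one coordinate. We identify a leaf with its cell $A$ and write $T(A)$ for its label.

Let $\T_k(S)$ be the set of all trees of the type under discussion in which every leaf contains at least $k$ sample points and carries the majority of their noisy labels. Ties may be broken arbitrarily. The output of any learner with minimum leaf size $k$ belongs to $\T_k(S)$, whether it is greedy, pruned, randomized or globally optimized.

The noise-free test error of $T$, and the least such error over all labelings of its leaves, are
\[
\err(T)=\Pr[T(\xx)\ne y],\qquad \err^*(T)=\sum_{\text{leaves }A}\ \min_{t=\pm1}\Pr[\xx\in A,\ y\ne t].
\]

\subsection{Noise Tolerance of the Leaves}

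\begin{definition}
Let $0<\gamma<1$. A leaf $A$ with $\mu(A)>0$ is \emph{$\gamma$-wrong} if $T(A)\,\E[\ty\mid\xx\in A]\le-\gamma$. We write $W_\gamma(T)$ for the total $\mu$-mass of the $\gamma$-wrong leaves of $T$.
\end{definition}

Under symmetric noise, $\E[\ty\mid \xx\in A]=(1-2\eta)\E[y\mid\xx\in A]$. Hence, with $\gamma=\rho(1-2\eta)$, a leaf is $\gamma$-wrong exactly when its label opposes a true majority of margin at least $\rho$. The majority of $k$ independent labels of mean $\gamma$ is negative with probability $e^{-kI(\gamma)+o(k)}$, where
\[
I(\gamma)=-\tfrac12\ln(1-\gamma^2)>\gamma^2/2 .
\]

\begin{definition}
For a type of tree and a class of feature distributions, let
\[
\Phi_k(\gamma)=\sup\ \E\Big[\sup_{T\in\T_k(S)}W_\gamma(T)\Big],
\]
where the outer supremum is over all $n\ge k$ and all laws of $(\xx,\ty)$ with $\mu$ in the class. The \emph{leaf exponent} is $\lim_{k\to\infty}-\frac1k\ln\Phi_k(\gamma)$, when this limit exists.
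\end{definition}

\section{Theoretical Results}

We first analyze the vote at the leaves of an arbitrary tree. We then deduce the leaf size needed under noise, and the robustness of Gini trees and of forests.

\subsection{Robustness of Majority Vote at Adaptively Chosen Leaves}

\begin{theorem}\label{thm:main}
Fix $d\ge1$, $B\ge1$ and $0<\gamma<1$, and write $I=I(\gamma)$. Consider the cases
\begin{itemize}
\item[(a)] axis-parallel trees and $B$-bounded densities, with $D_0=1$;
\item[(b)] axis-parallel trees and all distributions on $\R^d$, with $D_0=d$;
\item[(c)] oblique trees and $B$-bounded densities, with $D_0=d$.
\end{itemize}
In each case the leaf exponent equals $I/D_0$. In particular, for every $a<I/D_0$ there is a constant $C=C(d,B,\gamma,a)$ such that
\begin{equation}\label{eq:main}
\E\Big[\sup_{T\in\T_k(S)}W_\gamma(T)\Big]\le Ce^{-ak}\qquad\text{for all }n\ge k\ge1 .
\end{equation}
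For oblique trees and all distributions on $\R^d$, $d\ge2$, the leaf exponent is $0$.
\end{theorem}

A union bound over trees cannot prove \eqref{eq:main}. There are exponentially many trees in the number of leaves, while the wrong leaves form a tiny fraction of all leaves. We count only the ways of placing the wrong leaves. The next lemma says that the number of choices per leaf is a power of the \emph{total} mass of the leaves to be placed, however small each of them is.

Let $\nu$ be a probability measure on $Q$, and intersect all cells with $Q$. A \emph{bracket of width $\epsilon$} is a pair of Borel sets $A^-\subseteq A^+$ with $\nu(A^+\setminus A^-)\le\epsilon$. It \emph{encloses} $A$ if $A^-\subseteq A\subseteq A^+$.

\begin{lemma}\label{lem:select}
In cases (a) and (c) let $\nu$ be Lebesgue measure on $Q$. In case (b) let $\nu$ be any probability measure on $Q$ with continuous marginals. For $D>D_0$ and $0<\tau<1$ there is $C_1=C_1(d,D,\tau)$ with the following property.

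For every $u>0$ and integer $b\ge1$ with $bu\le1$, there are collections $\mathcal L_1,\mathcal L_2,\dots$, where $\mathcal L_r$ consists of at most $(C_1(bu)^{-D})^r$ lists of $r$ brackets of width $\tau u$. Whenever a tree has $b$ leaves of $\nu$-measure in $[u,2u)$, there is an $r\ge1$ such that $r$ of these leaves are enclosed, one each, by the brackets of a list in $\mathcal L_r$.
\end{lemma}

Lemma~\ref{lem:select} is proved in the Appendix. Here we deduce the upper bound \eqref{eq:main}. The matching lower bounds are proved in Section~\ref{sec:examples}.

\begin{proof}[Proof of \eqref{eq:main}]
In case (b) we first reduce to uniform marginals. Let $F_j$ be the distribution function of the coordinate $x_j$. Put $z_j=F_j(x_j-)+U_j\,(F_j(x_j)-F_j(x_j-))$, with independent uniform variables $U_j$. Then $z_j$ is uniform on $[0,1]$ and $x_j=F_j^{-1}(z_j)$ almost surely. Since $F_j^{-1}$ is nondecreasing, each axis-parallel tree in $\xx$ is an axis-parallel tree in $(z_1,\dots,z_d)$. So in case (b) we may take $\nu=\mu$ and $B=1$. In all cases, $\nu/B\le\mu\le B\nu$.

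We may assume $a>0$. Choose $D>D_0$ and $\alpha$ with $aD<\alpha<I$, and put
\[
h=\tfrac12\ln\frac{1+\gamma}{1-\gamma},\qquad \kappa=1-e^{\alpha-I},\qquad \tau=\frac{\kappa}{2B^2(1+e^{\alpha+h})}.
\]
If $t\in\{-1,1\}$ and $t\,\E[\ty\mid\xx\in A]\le-\gamma$, then
\begin{equation}\label{eq:mgf}
\E[e^{\alpha+ht\ty}\mid\xx\in A]\le e^\alpha(\cosh h-\gamma\sinh h)=e^{\alpha-I}=1-\kappa .
\end{equation}

\noindent$\bullet$ \textbf{One list.}
Fix $u$, a list of $r$ brackets $(A_i^-,A_i^+)$ of width $\tau u$, and labels $t_1,\dots,t_r$. Let $\mathcal E$ be the event that these brackets enclose $r$ distinct $\gamma$-wrong leaves of some $T\in\T_k(S)$, with these labels and with $\nu$-measure at least $u$ each.

If $\mathcal E$ is not empty, we can fix disjoint nonrandom sets $A_i$, enclosed by the brackets, with $\nu(A_i)\ge u$ and $t_i\E[\ty\mid\xx\in A_i]\le-\gamma$. In particular the $A_i^-$ are disjoint. Define
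\[
\psi(\xx,\ty)=\begin{cases}\alpha+ht_i\ty&\text{if }\xx\in A_i^-,\\ \alpha+h&\text{if }\xx\in\bigcup_iA_i^+\setminus\bigcup_iA_i^-,\\ 0&\text{otherwise.}\end{cases}
\]
On $\mathcal E$, we have $\psi\ge\alpha+ht_i\ty$ on the $i$th enclosed leaf and $\psi\ge0$ outside the enclosed leaves. Each such leaf has at least $k$ points, and the sum of $t_i\ty$ over them is nonnegative. Hence $\sum_{j\le n}\psi(\xx_j,\ty_j)\ge\alpha kr$. On the other hand, pointwise,
\[
e^\psi-1\le\sum_{i\le r}\Big[(e^{\alpha+ht_i\ty}-1)\one_{A_i}+(1+e^{\alpha+h})\one_{A_i^+\setminus A_i^-}\Big].
\]
By \eqref{eq:mgf} and the choice of $\tau$, this gives $\E e^\psi-1\le-r\kappa u/(2B)$. Markov's inequality now yields
\[
\Pr[\mathcal E]\le e^{-\alpha kr}(\E e^\psi)^n\le\pi_u^{\,r},\qquad\text{where }\ \pi_u=\exp\Big(-\alpha k-\frac{\kappa nu}{2B}\Big).
\]

\noindent$\bullet$ \textbf{One scale.}
Let $N_u$ be the largest number of $\gamma$-wrong leaves of $\nu$-measure in $[u,2u)$ in any tree of $\T_k(S)$. Always $uN_u\le1$. For $bu\le1$, Lemma~\ref{lem:select} and a union bound over lists and labels give
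\[
\Pr[N_u\ge b]\le\min\Big\{1,\sum_{r\ge1}\big(2C_1(bu)^{-D}\pi_u\big)^r\Big\}\le4C_1(bu)^{-D}\pi_u .
\]
Taking $b=\lceil\zeta/u\rceil$ shows that $\Pr[uN_u\ge\zeta]\le4C_1\zeta^{-D}\pi_u$ for every $\zeta>0$. Since $D>1$, integration gives $\E[uN_u]\le C\pi_u^{1/D}$.

\smallskip
\noindent$\bullet$ \textbf{All scales.}
Use $u=2^j/n$ for $j\in\mathbb Z$. Since $N_u\le n$, we also have $uN_u\le2^j$. Therefore
\[
\E\sup_TW_\gamma(T)\le2B\sum_{j\in\mathbb Z}\min\Big\{2^j,\ Ce^{-\alpha k/D}e^{-\kappa2^j/(2BD)}\Big\}\le C(1+k)e^{-\alpha k/D}.
\]
For the last step, use the first entry of the minimum when $2^j\le e^{-\alpha k/D}$ and the second otherwise. Since $\alpha/D>a$, this proves \eqref{eq:main}.
\end{proof}

\begin{remark}\textbf{Real responses.}
Suppose $\ty\in[-1,1]$, and consider the leaves whose sample mean and population mean differ by at least $\gamma$. Their mass obeys \eqref{eq:main} for every $a<\gamma^2/(2D_0)$. To see this, fix $\gamma'<\gamma$ close to $\gamma$. For each such leaf there are a sign $t$ and a point $\xi$ of a fixed finite grid in $[-1,1]$ such that $t(\ty-\xi)$ has nonnegative sample mean and population mean at most $-\gamma'$. Repeat the proof with $(t,\xi)$ as the label, $\gamma't(\ty-\xi)$ in place of $ht\ty$, and $\alpha+2$ in place of $\alpha+h$. Hoeffding's lemma gives \eqref{eq:mgf} with $\gamma'^2/2$ in place of $I$. Thus the growth of $k$ with $n$ required by \citet{wagerwalther} is needed only for a set of leaves of exponentially small mass.
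\end{remark}

\subsection{Sample Complexity at a Leaf}

\begin{corollary}\label{cor:err}
Let the noise be bounded by $\eta$. In cases (a)--(c), for every $a<I(1-2\eta)/D_0$ there is $C=C(d,B,\eta,a)$ such that, for all $n\ge k\ge1$,
\[
\E\Big[\sup_{T\in\T_k(S)}\big(\err(T)-C\err^*(T)\big)_+\Big]\le Ce^{-ak}.
\]
\end{corollary}

\begin{proof}
Choose $\epsilon>0$ so that $\gamma=1-2\eta-2\epsilon$ is positive and $a<I(\gamma)/D_0$. Consider a leaf $A$ with label $t$. If $\Pr[y=t\mid\xx\in A]\le\epsilon$, then $\Pr[\ty=t\mid\xx\in A]\le\eta+\epsilon$, so $A$ is $\gamma$-wrong. Otherwise its contribution to $\err(T)$ is at most $1/\epsilon$ times its contribution to $\err^*(T)$. Hence $\err(T)\le\err^*(T)/\epsilon+W_\gamma(T)$, and \eqref{eq:main} applies.
\end{proof}

\begin{remark}\textbf{The leaf size under symmetric noise.}
Let $\gamma=\rho(1-2\eta)$. Suppose we want every learner, at every sample size, to overturn true margins of at least $\rho$ on an expected mass of at most $\delta$. By Theorem~\ref{thm:main}, the necessary and sufficient leaf size is
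\[
k=\frac{D_0+o(1)}{I(\gamma)}\,\ln\frac1\delta\qquad(\delta\to0).
\]
(For necessity, take $y$ independent of $\xx$ with mean $\rho$. This gives the law of $(\xx,\ty)$ used in Section~\ref{sec:examples}.) Since $I(\gamma)>\gamma^2/2$, the rule \eqref{eq:gms} is sufficient in case (a) for all small $\delta$. It is insufficient in cases (b) and (c) whenever $I(\gamma)<d\gamma^2/2$, for example when $d\ge2$ and $\gamma\le0.8$.
\end{remark}

\subsection{Robustness of Gini Trees with a Fixed Leaf Size}

The \emph{Gini tree} with leaf size $k$ is grown as follows. A split of a node is admissible if it leaves at least $k$ sample points on each side. The learner takes an admissible split of the permitted type with the largest Gini gain on the noisy labels. It stops when no admissible split has positive gain. It does not prune and does not know the noise rates.

\begin{theorem}\label{thm:gini}
Let $y=f(\xx)$, let the noise be bounded by $\eta$, and write $I=I(1-2\eta)$. The Gini tree $T$ with leaf size $k$ satisfies
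\[
\E\err(T)\le Ce^{-ak}+o(1)\qquad\text{as }n/k\to\infty,
\]
with $C=C(d,B,\eta,a)$, in each of the following settings.
\begin{itemize}
\item[(i)] The splits are oblique, $\mu$ has a $B$-bounded density, and $a<I/d$. The measurable target $f$ and the non-uniform noise are otherwise arbitrary.
\item[(ii)] The splits are axis-parallel, the noise is class conditional, and $f=\sign g$, where $g(\xx)=\sum_jg_j(x_j)$ has $\mu$-integrable terms and $g\ne0$ almost surely. Here $a<I$ if $\mu$ has a $B$-bounded density, and $a<I/d$ for arbitrary $\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:err} it suffices to prove $\E\err^*(T)\to0$. We use the known link between Gini gain and correlation \citep{kearns,klusowski,cattaneo,zhan}, adapted to the leaf size constraint.

Let $m(\xx)=\E[\ty\mid\xx]$. Truncate $T$ at depth $\ell$, and let $\hat m_\ell$ and $m_\ell$ be the functions giving the sample mean and the population mean of $\ty$ on each cell. Let $\Delta_\ell$ be the decrease of $\frac1n\sum_i(\ty_i-\hat m_\ell(\xx_i))^2$ from depth $\ell$ to $\ell+1$. Fix an integer $J$. Since $\sum_\ell\Delta_\ell\le1$, there is a random $\ell<J$ with $\Delta_\ell\le1/J$.

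Consider a cell $A$ of this truncation, with $N$ points, and a permitted half-space $H$. Let $R$ be the sum of the residuals $\ty_i-\hat m_\ell(\xx_i)$ over $A\cap H$. If $H$ is admissible, splitting by it lowers the sum of squares by at least $4R^2/N$, and this decrease is $2N$ times the Gini gain. If $H$ is not admissible, then $|R|\le2k$, because the residuals in $A$ sum to zero. So $|R|\le\sqrt{N\delta_A}+2k$, where $\delta_A$ is the decrease that the learner achieves at $A$. Summing over the cells and using the Cauchy--Schwarz inequality gives
\[
\Big|\frac1n\sum_i(\ty_i-\hat m_\ell(\xx_i))\one_H(\xx_i)\Big|\le J^{-1/2}+2^{J+1}k/n .
\]
Intersections of at most $J$ half-spaces form a VC class. Also, $(v_1,v_2,v_3)\mapsto v_1v_2/v_3$ is Lipschitz on $\{|v_1|\le v_3,\ 0\le v_2\le v_3\}$, with the value $0$ at $v_3=0$. Hence the sum above differs from $\int(m-m_\ell)\one_H\,d\mu$ by a quantity tending to zero in expectation, uniformly in $H$ and in the truncated tree. Since $|m-m_\ell|\le2$, we conclude that
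\begin{equation}\label{eq:orth}
\lim_{J\to\infty}\ \limsup_{n/k\to\infty}\ \E\Big|\int(m-m_\ell)\varphi\,d\mu\Big|=0
\end{equation}
for every $\varphi$ in the closed span, in $L^1(\mu)$, of the indicators of permitted half-spaces. Note that refining a partition cannot increase $\err^*$.

\smallskip
\noindent$\bullet$ \textbf{Oblique splits.}
A finite signed measure that vanishes on all half-spaces is zero, so the closed span is all of $L^1(\mu)$. Take $\varphi=m$. The integral in \eqref{eq:orth} is then $\int(m-m_\ell)^2d\mu$. Since $fm\ge1-2\eta$, labeling the cells by the sign of $m_\ell$ shows that
\[
\err^*(T)\le(1-2\eta)^{-2}\int(m-m_\ell)^2d\mu .
\]

\noindent$\bullet$ \textbf{Axis-parallel splits.}
The closed span contains $g$. If the two noise rates are $\eta_+$ and $\eta_-$, then $m-m_\ell=(1-\eta_+-\eta_-)(f-f_\ell)$, where $f_\ell$ is the population mean of $f$ on each cell. Since $|f_\ell|\le1$, we have $(f-f_\ell)g=|f-f_\ell|\,|g|$. Labeling by the sign of $f_\ell$ gives, for every $\epsilon>0$,
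\[
\err^*(T)\le\mu(|g|\le\epsilon)+\frac1{\epsilon(1-2\eta)}\int(m-m_\ell)g\,d\mu .
\]
Apply \eqref{eq:orth} and then let $\epsilon\to0$.
\end{proof}

Setting (ii) includes half-spaces, balls and boxes as targets. In both settings the error tends to zero if $k\to\infty$ arbitrarily slowly with $k=o(n)$. The limiting error is then the same with and without noise, which is the notion of noise tolerance of \citet{ghosh}.

\subsection{Robustness of Forests}

\begin{remark}
A majority vote of trees errs at a point only if at least half of the trees do. Its error is therefore at most twice the average error of the trees. So Corollary~\ref{cor:err} holds for every forest of trees from $\T_k(S)$, with $\err^*$ averaged over the trees. This covers random feature selection. The resulting bound on the expected error also holds when each tree is grown on a uniformly random subsample drawn without replacement. We do not treat bootstrap samples, in which repeated points count towards the leaf size.
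\end{remark}

\section{Illustration by Extremal Examples}\label{sec:examples}

In this section we prove the lower bounds of Theorem~\ref{thm:main}. They hold for a constant target under symmetric noise, and for all sufficiently large $n$.

\subsection{Common Setup}

Let $y\equiv1$ and let the noise be symmetric with rate $\eta=(1-\gamma)/2$. Every leaf of positive mass labeled $-1$ is then $\gamma$-wrong. Call a region \emph{$j$-bad} if it contains exactly $j$ sample points, of which exactly $\lfloor j/2\rfloor+1$ are flipped. Let $\theta_j$ be the probability of this when the number of points is Poisson with mean $j$. Then $\theta_j\le1/e$, and Stirling's formula gives
\[
\theta_j=\exp\big(-jI-O(\ln(j+1))\big).
\]

Each example divides $\mu$ into $\lfloor n/\lambda\rfloor$ congruent \emph{groups} of equal mass, where $\lambda$ depends on $k$ but not on $n$. As $n\to\infty$, the flipped and unflipped points of a group converge to independent Poisson processes of total intensity $\lambda$. All probabilities below refer to this limit. We define when a group \emph{succeeds}, and build one tree in $\T_k(S)$ that has a wrong leaf in each successful group. By linearity of expectation, $\Phi_k$ is at least the probability of success times the fraction of a group's mass taken by that leaf. We use the fact that a Poisson variable with mean at least $k$ is at least $k$ with probability at least $1/2$.

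\subsection{Uniform Features}

Here $\mu$ is uniform on $Q$, and the groups are slabs perpendicular to the first axis.

\smallskip
\noindent$\bullet$ \textbf{Axis-parallel trees.}
Take $\lambda=3k$ and divide each slab into thirds. The slab succeeds if its middle third is $k$-bad and each outer third has at least $k$ points. Cut out the middle thirds of the successful slabs. Every other leaf contains an outer third of a successful slab, unless the tree is a single leaf, so the tree is in $\T_k(S)$. Thus $\Phi_k\ge\theta_k/12$. This settles case (a), and all cases with $d=1$.

\smallskip
\noindent$\bullet$ \textbf{Oblique trees.}
Take $\lambda=mk$ with $m=\lceil Ck\theta_k^{-1/d}\rceil$, and rescale a slab to $Q$. Consider the plates
\[
\Big\{\xx\in Q:\ 0\le x_1-\xi_1-\sum_{i\ge2}\xi_ix_i\le\frac1m\Big\},\qquad \xi\in\frac{2k}m\mathbb Z^d\cap\big([0.4,0.5]\times[0,0.1/d]^{d-1}\big).
\]
For large $C$ they all lie in the middle third, and their number $J\ge(cm/k)^d$ satisfies $J\theta_k\ge1$. Each plate is $k$-bad with probability $\theta_k$.

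Two plates that differ only in $\xi_1$ are disjoint. If they differ in some $\xi_i$ with $i\ge2$, then, given the other coordinates among $x_2,\dots,x_d$, they can meet only for $x_i$ in an interval of length $1/k$. So their intersection has volume at most $1/(mk)$, and the number $Z$ of points in it is Poisson with mean at most $1$. Given these points and their labels, the two plates are $k$-bad independently. By the formula for Poisson probabilities, each is $k$-bad with conditional probability at most $e\,\eta^{-Z}\theta_k$. Both are therefore $k$-bad with probability at most $e^2\,\E[\eta^{-2Z}]\,\theta_k^2\le C\theta_k^2$.

By the second moment inequality, some plate is $k$-bad with probability at least
\[
\frac{(J\theta_k)^2}{J\theta_k+C(J\theta_k)^2}\ge c .
\]
The slab succeeds if this happens and each outer third has at least $k$ points. Cutting out one bad plate from each successful slab gives $\Phi_k\ge c/m=\exp(-kI/d-O(\ln k))$. This settles case (c).

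\subsection{Features on Curves}

Let $d\ge2$. For a given $j$ put $m=\lceil k/\theta_j\rceil$. A \emph{strand} is a curve made of $3m$ consecutive windows, each with a mean of $j$ points. It is \emph{good} if some window in its middle third is $j$-bad and each outer third has at least $k$ points. Since $m\theta_j\ge k$ and $mj\ge ek$, a strand fails to be good with probability at most $e^{-k}+2e^{-(e-2)k}$.

A group will consist of $d$ or $k$ strands, and it succeeds if all of them are good. For large $k$ this has probability at least $1/2$. The wrong leaf will consist of one bad window from the middle third of each strand. This gives $\Phi_k\ge1/(6m)$.

\smallskip
\noindent$\bullet$ \textbf{Axis-parallel trees.}
Take $j=\lceil k/d\rceil$. Let $e_1,\dots,e_d$ be the standard basis, and let $e_{d+1}=e_1$. A group consists of the $d$ segments
\[
\{(1+t)e_i+(t-2)e_{i+1}:\ 0\le t\le1\},\qquad i=1,\dots,d,
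\]
with uniform measure. The groups are translates of this one by multiples of $5e_1$.

First cut on $x_1$ just to the right of every successful group except the last. Each resulting cell holds one successful group. In the coordinates of that group, let $[t_i,t_i']$ be the chosen window on segment $i$. Apply the $2d$ cuts $x_i\le1+t_i'$ and $x_{i+1}\ge t_i-2$ in turn. Within the group, each cut removes one end of one segment and nothing else, so it removes at least $k$ points. The two cuts on $x_1$ also remove all other groups. What remains is the union of the $d$ windows, which has $dj\ge k$ points and a flipped majority. Hence $\Phi_k\ge\exp(-kI/d-O(\ln k))$, which settles case (b).

\smallskip
\noindent$\bullet$ \textbf{Oblique trees.}
Let $\mu$ be uniform on a circle. Take $j=1$, so that $m=O(k)$, and let a group be an arc of $k$ consecutive strands. In a successful group, one chord separates the arc running from the first chosen window to the last. Another $k-1$ chords remove the gaps between the chosen windows. Each gap, and the remainder of the circle, contains an outer third of a good strand. The leaf that is left has $k$ points, all flipped. Thus $\Phi_k\ge c/k$ for large $k$, and the leaf exponent is $0$. This completes the proof of Theorem~\ref{thm:main}.

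\section{Conclusion}

We determined how well a minimum leaf size protects a decision tree against label noise when the leaves are chosen from the noisy labels themselves. The protection is exponential in the leaf size and does not deteriorate with the sample size, in three of the four settings considered. Adaptivity leaves the exponent unchanged in one of them and divides it by exactly $d$ in the other two. This gives guarantees for unpruned Gini trees with a fixed leaf size under class conditional and non-uniform noise.

Our constants depend on the dimension and have not been optimized, so the results identify rates rather than numerical leaf sizes. The lower bounds concern the worst tree in $\T_k(S)$. We do not know whether the greedy Gini tree achieves a better exponent than $I/d$ in cases (b) and (c).

\appendix

\section{Counting Bounds for Axis-Parallel Trees}

Both appendices use the following operation. To \emph{reduce} a tree to some of its leaves, delete every subtree containing none of them, and skip the split at every node left with one child. The result is a tree of the same type. Its leaves partition $Q$, and each of them contains exactly one of the chosen leaves.

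\begin{lemma}\label{lem:boxes}
In cases (a) and (b), let $R\subseteq Q$ be a closed box with $\nu(R)=w\ge u$, and let $D>D_0$. The boxes in $R$ of measure in $[u,2u)$ are enclosed by at most $C(w/u)^D$ brackets of width $\tau u$, where $C=C(d,D,\tau)$.
\end{lemma}

\begin{proof}
We start with a crude bound. Suppose a box has measure at most $w'$, and let $0<\epsilon\le w'$. Slice it in each direction into $\lceil2dw'/\epsilon\rceil$ slabs of measure at most $\epsilon/(2d)$. Round each face of a sub-box inwards and outwards to a slab boundary. This shows that
\begin{equation}\label{eq:crude}
\text{all its sub-boxes are enclosed by }(Cw'/\epsilon)^{2d}\text{ brackets of width }\epsilon .
\end{equation}
This proves the lemma when $w<6u$. Assume $w\ge6u$ and put $N=\lceil w/u\rceil$.

\smallskip
\noindent$\bullet$ \textbf{Lebesgue measure.}
This count is essentially that of \citet{wagerwalther}. Rescale $R$ to $Q$. Each side of a box under consideration then has length at least $1/N$. Round its length up to a power of two, and cover the side by two adjacent dyadic intervals of that length. There are at most $(1+\log_2N)^d$ choices of lengths, and for each at most $N$ choices of position. In the original scale each covering box has measure at most $2\cdot4^du$. Apply \eqref{eq:crude} inside each of them.

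\smallskip
\noindent$\bullet$ \textbf{General measure.}
We use random sampling in the manner of \citet{clarkson}, together with the following result of \citet{kaplan}. Given $N$ points of $Q$ with distinct coordinates, there are $O(N^d)$ maximal open boxes in $(-1,2)^d$ that contain none of them.

By \eqref{eq:crude} with $\epsilon=u$, there is a family $\mathcal G$ of at most $(CN)^{2d}$ closed boxes in $R$, each of measure at most $3u$, such that every box under consideration lies in one of them. Draw $N$ independent points from $\nu$ conditioned on $R$. A given $G\in\mathcal G$ contains none of them with probability at least $(1-3u/w)^N\ge e^{-7}$. By the $\varepsilon$-net theorem \citep{haussler}, with probability at least $1-e^{-8}$ every box containing none of the points meets $R$ in measure at most $Cu\ln N$. So, with probability at least $e^{-8}$, the box $G$ lies in a maximal empty box that meets $R$ in measure at most $Cu\ln N$.

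Repeat the experiment $\lceil C\ln N\rceil$ times. By a union bound over $\mathcal G$, for some outcome this event occurs at least once for every $G$. We obtain $CN^d\ln N$ boxes in $R$, each of measure at most $Cu\ln N$, such that every $G$ lies in one of them. Applying \eqref{eq:crude} inside each gives $CN^d(\ln N)^{2d+1}$ brackets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select} in cases (a) and (b)]
Reduce the tree to the $b$ given leaves. We assign to each node $v$ a closed box $R_v$ containing its cell, with $\nu(R_v)=m_v/b$ for a positive integer $m_v$. The root gets $Q$, with $m_v=b$.

Suppose $v$ splits coordinate $j$ at $t$. Let $0=t_0\le t_1\le\dots\le t_{m_v}=1$ satisfy $\nu(R_v\cap\{x_j\le t_i\})=i/b$, chosen by a fixed rule from $R_v$ and $j$. Pick $i$ with $t_{i-1}\le t\le t_i$. Give the two children the boxes $R_v\cap\{x_j\le t_i\}$ and $R_v\cap\{x_j\ge t_{i-1}\}$. Their integers are $i$ and $m_v-i+1$, which sum to $m_v+1$.

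It follows that the integers at the leaves sum to $2b-1$. These integers, the shape of the tree and the split coordinates determine all the boxes. So there are at most $4^b\cdot4^b\cdot d^b$ possible lists of leaf boxes. In each list the measures $w_1,\dots,w_b$ are at least $1/b\ge u$ and sum to less than $2$. Apply Lemma~\ref{lem:boxes} in each box. By the AM--GM inequality, the total number of lists of $b$ brackets is at most
\[
(16d)^b\max\prod_{i\le b}C(w_i/u)^D\le\big(C(bu)^{-D}\big)^b .
\]
Take these lists as $\mathcal L_b$, and let the other collections be empty.
\end{proof}

\section{Counting Bounds for Oblique Trees}

Oblique splits cannot be rounded one at a time at bounded cost, because the number of ways to cut a small cap from a convex cell grows as the cap shrinks. We instead describe how the tree partitions a well spread set of lattice points. The description lists one point per leaf and, on average, a bounded amount of further information. It does not record the order of the cuts.

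\subsection{Convex Sets}

Throughout, $\nu$ is Lebesgue measure and all convex sets are bounded. For $x\in K$, let $M(K,x)=K\cap(2x-K)$ be the Macbeath region \citep{macbeath,baranylarman}. It is convex and symmetric about $x$. We use three standard facts.

\begin{itemize}
\item[(G1)] By John's theorem, a convex set $K$ of positive volume has an affine image whose closure lies between the balls of radii $1$ and $d$ about the origin. Hence $K$ contains an ellipsoid of volume at least $c\vol K$, and $\vol(K+\lambda(K-K))\le C_\lambda\vol K$.
\item[(G2)] Let $A$ be convex, and let $F\subseteq A$ be compact, convex, of positive volume and symmetric about $x$. Then $A\subseteq x+\frac{2d\vol A}{\vol F}(F-x)$.
\item[(G3)] The boundary of a convex subset of $Q$ meets at most $Cm^{d-1}$ cubes of the grid of side $1/m$.
\end{itemize}

To check (G2), take $x=0$ and let $z\in A$ have norm $t>0$ in the norm whose unit ball is $F$. Choose a linear functional $\phi$ with $\phi(z)=t$ and $|\phi|\le1$ on $F$. By Brunn's theorem, $F\cap\{\phi=0\}$ is a largest section of $F$ among those parallel to it. So the cone over this section with apex $z$, which lies in $A$, has volume at least $t\vol F/(2d)$.

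The next count parallels the known $O(n^d)$ bounds for empty simplices and islands in random point sets \citep{baranyfuredi,balko}.

\begin{lemma}\label{lem:convex}
Let $E$ be convex with $\vol E\ge u$. The convex subsets of $E$ with volume in $[u,2u)$ are enclosed by at most $C(\vol E/u)^d$ brackets of width $\tau u$, where $C=C(d,\tau)$.
\end{lemma}

\begin{proof}
The claim is affine invariant. By (G1) we may assume $E\subseteq Q$ and $\vol E\ge c$.

The $(d+1)$-tuples in $Q$ spanning a simplex of volume at most $2u$ have measure at most $Cu$. Indeed, for uniform points $z_0,\dots,z_d$ the volume is $h_1\cdots h_d/d!$, where $h_j$ is the distance from $z_j$ to the affine hull of the earlier points. Given the earlier points, $\Pr[h_d\le t]\le Ct$. For $j<d$ the hull has codimension at least two, so the conditional expectation of $1/h_j$ is at most $C$.

For a set $A$ as in the lemma, let $\Sigma(A)$ consist of the tuples in $A$ that span volume at least $cu$. By (G1), for small $c$ it has measure at least $cu^{d+1}$. So a maximal family of sets $A$ with pairwise disjoint $\Sigma(A)$ has at most $Cu^{-d}$ members. Every $A$ shares a simplex of volume at least $cu$ with some member $A'$. Applying (G2) to an ellipsoid in that simplex gives $A\subseteq A'+C(A'-A')$. By (G1), this set lies in a parallelepiped of volume at most $Cu$ that depends only on $A'$.

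Divide the parallelepiped by a grid with $\lceil C/\tau\rceil$ parts per side. Let $A^-$ be the union of the grid cells inside $A$, and $A^+$ the union of those meeting $A$. By (G3) this bracket has width $\tau u$. There are boundedly many such brackets for each $A'$.
\end{proof}

\subsection{Partitions of a Lattice}

Let $p$ be prime, and identify $\mathbb F_p^d$ with $\{0,\dots,p-1\}^d$. A \emph{$p$-set} is a set $P=\{z/p:z\in\ell\}\subseteq Q$, where $\ell$ is an affine line in $\mathbb F_p^d$. There are at most $p^{2d}$ such sets. Each has $p$ points and lies in a translate of a lattice of covolume $1/p$.

If $U\subseteq P$ affinely spans $\R^d$, inserting its points one at a time gives a triangulation with at least $|U|-d$ simplices. Each simplex has volume at least $1/(d!\,p)$. This gives Blichfeldt's inequality
\begin{equation}\label{eq:blich}
|U|\le d+d!\,p\vol(\conv U).
\end{equation}

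Put $c_0=(4d^{3/2})^{-d}$. We say that $P$ \emph{captures} a convex set $A\subseteq Q$ if some $x\in A\cap P$ satisfies
\[
\vol M(\conv(A\cap P),x)\ge\max\{1/p,\ c_0\vol A\}.
\]

\begin{lemma}\label{lem:capture}
For a uniformly random line, $P$ fails to capture $A$ with probability at most $C/(p\vol A)$.
\end{lemma}

\begin{proof}
We may assume that $p\vol A$ exceeds a large constant, so that in particular $c_0\vol A\ge1/p$. In the coordinates of (G1), consider the $2d+1$ balls of radius $1/(8\sqrt d)$ centered at $0$ and at $\pm e_i/2$. Suppose each contains a point of $P$, and let $x$ be such a point in the central ball. Comparing support functions shows that $\conv(A\cap P)$ contains the ball of radius $1/(4\sqrt d)$ about $x$. Hence $P$ captures $A$.

In the original coordinates, each ball is a convex subset of $Q$ of volume $v\ge c\vol A$. By (G3) it contains at least $vp^d-Cp^{d-1}\ge vp^d/2$ points $z/p$. Each of them lies in $P$ with probability $p^{1-d}$. Any two lie in $P$ with probability $p^{1-d}(p-1)/(p^d-1)\le p^{2(1-d)}$. So the number of points of $P$ in the ball has mean at least $pv/2$ and variance at most its mean. By Chebyshev's inequality it is zero with probability at most $2/(pv)$.
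\end{proof}

The following lemma is the main step.

\begin{lemma}\label{lem:code}
Fix $0<\sigma\le1$, $\Lambda\ge1$, a $p$-set $P$ and an integer $L\ge1$. Consider the oblique trees with $L$ leaves $A_1,\dots,A_L$ such that
\begin{itemize}
\item[(i)] each leaf has an \emph{anchor} $x_i\in A_i\cap P$ with $\vol M(\conv(A_i\cap P),x_i)\ge1/p$;
\item[(ii)] $\sum_i(p\vol A_i)^\sigma\le\Lambda L$.
\end{itemize}
These trees induce at most $(Cp/L)^L$ partitions of $P$, where $C=C(d,\sigma,\Lambda)$.
\end{lemma}

\begin{proof}
We use the heavy path decomposition \citep{sleator}. At each internal node, choose a child that has at most half of the node's leaves and call it \emph{light}. Call the other child \emph{heavy}. Following heavy children downwards matches the root and the $L-1$ light nodes with the $L$ leaves.

For a light node $v$, let $x_v$ be the anchor of its matched leaf, and let $F_v$ be the Macbeath region in (i) for that leaf. Let $A_v$ be the cell of $v$, and let $H_v$ be the half-space that cuts $A_v$ from the cell of its parent. Let $V_v$ be the least power of two that is at least $p\vol A_v$. By (i), $p\vol A_v\ge1$.

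\smallskip
\noindent$\bullet$ \textbf{The light cells are small on average.}
Consider the light nodes whose number of leaves lies in $[2^j,2^{j+1})$. None of them is a descendant of another, so their number $q$ is at most $L/2^j$. By (ii) and the subadditivity of $t^\sigma$, the sum of $(2V_v)^\sigma$ over them is at most $4\Lambda L$. By Jensen's inequality, the sum of $\ln(2V_v)$ over them is at most
\[
\frac q\sigma\ln\frac{4\Lambda L}q\le\frac L{\sigma2^j}\ln(2^{j+2}\Lambda),
\]
where we used that the left side increases with $q\le L$. Summing over $j\ge0$ gives
\begin{equation}\label{eq:prodV}
\prod_{v\text{ light}}2V_v\le C^L .
\end{equation}

\noindent$\bullet$ \textbf{A process that builds the partition.}
We maintain a set of \emph{resolved} nodes, initially just the root. Assign each point of $P$ to the deepest resolved node whose cell contains it. This partitions $P$ into \emph{blocks}, and the points of one leaf always lie in one block. For an unresolved light node $v$, let $P_v$ be the current block containing $x_v$. Only light nodes are ever added to the resolved set, so $P_v$ is the block of the deepest resolved ancestor of $v$. Resolving $v$ splits it into $P_v\cap A_v$ and $P_v\setminus A_v$. There are two kinds of move.

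\emph{Opening.} A light node $v$ that is not yet open may be opened if $M_v=M(\conv P_v,x_v)$ has volume at most $2V_v/p$. At that moment we fix the set
\[
U_v=P\cap\big(x_v+2dV_v(M_v-x_v)\big).
\]
We have $F_v\subseteq A_v$, $F_v\subseteq M_v$ and $\vol A_v/\vol F_v\le V_v$. So (G2) gives $A_v\cap P\subseteq U_v$. In particular $U_v$ affinely spans $\R^d$, and \eqref{eq:blich} gives
\begin{equation}\label{eq:window}
|U_v|\le CV_v^{d+1}.
\end{equation}

\emph{Resolving.} For an open unresolved node $v$, put $Z_v=P_v\cap U_v\cap H_v$. This set contains $P_v\cap A_v$, and it can only shrink as the process runs. The node may be resolved if $Z_v\subseteq A_v$. In that case the block split off is exactly $Z_v$.

A move is available as long as some light node is unresolved. To see this, take such a node $v$ of least depth, and let $v'$ be its parent. All light nodes of smaller depth are resolved. Hence the path from the deepest resolved ancestor of $v$ down to $v'$ uses only heavy children, and every light child leaving this path above $v'$ is resolved. So $P_v$, and therefore $\conv P_v$, lies in the cell of $v'$. It follows that $(\conv P_v)\cap H_v\subseteq A_v$. Since $M_v$ is symmetric about $x_v\in H_v$, at least half of its volume lies in $H_v$. Thus $\vol M_v\le2\vol A_v\le2V_v/p$. So $v$ can be opened if it is not yet open, and it can be resolved if it is.

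Order the light nodes lexicographically by their anchors. At each step, open the first node that can be opened. If there is none, resolve the first node that can be resolved. The process ends with all light nodes resolved, and the blocks are then the sets $A_i\cap P$.

\smallskip
\noindent$\bullet$ \textbf{A short description of the process.}
Record the set of anchors, and which anchor is matched with the root. For each other anchor $x_v$, record three items:
\begin{itemize}
\item the number $V_v$;
\item the index of $U_v\cap H_v$ in a canonical list of the subsets of $U_v$ cut out by half-spaces;
\item the size $z_v$ of $Z_v$ at the moment when $v$ is resolved.
\end{itemize}

These data allow us to replay the process without knowing the tree. Whether a node can be opened depends only on the current blocks, $x_v$ and $V_v$. On opening it we compute $U_v$ and recover $U_v\cap H_v$, so from then on we know $Z_v$.

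When no node can be opened, we resolve the first open unresolved node with $|Z_v|=z_v$. This is the node that the process chooses. Indeed, the chosen node satisfies $|Z_v|=z_v$ by definition. Conversely, suppose a node satisfies $|Z_v|=z_v$. Since $Z_v$ only shrinks, it already equals its value at the moment of resolution. Hence $Z_v\subseteq A_v$, and the node can be resolved now.

It remains to count the descriptions. There are at most $L\binom pL\le(2ep/L)^L$ choices of the anchors and the root. By \eqref{eq:prodV}, the nonnegative integers $\log_2V_v$ sum to at most $CL$, so there are at most $C^L$ choices for them. By Sauer's lemma, half-spaces cut out at most $(|U_v|+1)^{d+1}$ subsets of $U_v$. Also $z_v\le|U_v|$. By \eqref{eq:window} and \eqref{eq:prodV}, the remaining items therefore have at most $\prod_v(2V_v)^C\le C^L$ choices.
\end{proof}

\subsection{Selecting the Leaves}

\begin{proof}[Proof of Lemma~\ref{lem:select} in case (c)]
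Fix $0<s\le1/2$ with $d/(1-s)+2s\le D$, and write $t=bu\le1$. Constants may depend on $d$, $s$ and $\tau$. Let $C_0$ be a large constant, chosen below.

If $b\le C_0u^{-s}$, then $u^{-d}\le(C_0/t)^{d/(1-s)}$. In this case take $r=1$ and apply Lemma~\ref{lem:convex} with $E=Q$. From now on assume $b>C_0u^{-s}$.

\smallskip
\noindent$\bullet$ \textbf{Choosing a scale.}
Reduce the tree to the $b$ given leaves. The resulting $b$ cells have volume at least $u$. Say that a cell has class $i\ge0$ if its volume lies in $[2^iu,2^{i+1}u)$, and let $b_i$ be the number of such cells. Choose $j$ to maximize $b_j2^{sj}$, and put $q=b_j$ and $w=2^ju\le1$. Then $b_i\le q2^{s(j-i)}$ for all $i$. Summing geometric series gives
\begin{equation}\label{eq:scale}
b\le Cq(w/u)^s,\qquad\sum_{\text{class}<j}\vol A\le Cqw,\qquad\sum_{\text{class}\ge j}(\vol A/w)^{s/2}\le Cq .
\end{equation}
In particular, at most $Cq$ cells have class at least $j$.

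\smallskip
\noindent$\bullet$ \textbf{Choosing a lattice.}
Let $p$ be the least prime that is at least $K_0/w$, where $K_0\ge1$ is a constant. By Bertrand's postulate, $p\le4K_0/w$. For a random $p$-set, Lemma~\ref{lem:capture} shows that the uncaptured cells of class at least $j$ have expected total volume at most $Cq/p$. For large $K_0$ this is at most $qw/2$. Fix a $p$-set $P$ for which their total volume is at most $qw/2$.

Let $A_1,\dots,A_r$ be the captured cells of class at least $j$. Then $q/2\le r\le Cq$ and $rw\le1$. Reduce the tree again, to these cells, obtaining cells $A_i'\supseteq A_i$. By \eqref{eq:scale} and the choice of $P$, we have $\sum_i\vol(A_i'\setminus A_i)\le Cqw$. Hence
\begin{equation}\label{eq:moment}
\sum_{i\le r}(p\vol A_i')^{s/2}\le\sum_{i\le r}\Big[(p\vol A_i)^{s/2}+1+p\vol(A_i'\setminus A_i)\Big]\le Cr .
\end{equation}
Condition (i) of Lemma~\ref{lem:code} holds for $A_i'$ because $A_i$ is captured. So, given $P$ and $r$, there are at most $(Cp/r)^r$ possible partitions $\{A_i'\cap P\}$.

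\smallskip
\noindent$\bullet$ \textbf{From partitions to brackets.}
The partition determines the sets
\[
K_i=\conv(A_i'\cap P),\qquad E_i=K_i+\frac{2d}{c_0}(K_i-K_i).
\]
Since $A_i$ is captured, (G2) gives $A_i\subseteq E_i$. So $E_i$ contains the original leaf lying in $A_i$. By (G1), $\vol E_i\le C\vol A_i'$. By \eqref{eq:moment} and the AM--GM inequality, $\prod_i\vol E_i\le(Cw)^r$.

Apply Lemma~\ref{lem:convex} in each $E_i$. Let $\mathcal L_r$ consist of all lists obtained in this way, over all $j$, $P$ and partitions that arise from some tree. For a given $j$, the number of lists is at most
\begin{equation}\label{eq:total}
p^{2d}\,\Big(\frac{Cp}r\Big)^r\big(C(w/u)^d\big)^r\le p^{2d}\Big(\frac{C(w/u)^d}{rw}\Big)^r .
\end{equation}

\noindent$\bullet$ \textbf{The final count.}
The first inequality of \eqref{eq:scale} gives $t\le Crw(u/w)^{1-s}$, that is,
\begin{equation}\label{eq:ratio}
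1\le w/u\le(Crw/t)^{1/(1-s)} .
\end{equation}
Since $rw\le1$ and $d/(1-s)\ge1$, it follows that $(w/u)^d/(rw)\le Ct^{-d/(1-s)}$. It also follows that $j$ takes at most $C(1+\ln(1/t))\le Ct^{-s}$ values.

It remains to absorb the factor $p^{2d}$. By \eqref{eq:scale}, $r\ge cb(u/w)^s\ge cbu^s>cC_0$. Choose $C_0$ so that this forces $r\ge2d/s$. By \eqref{eq:ratio}, $p\le4K_0/w\le Cr/t$. Therefore
\[
p^{2d}\le(Cr)^{2d}\,t^{-2d}\le(Ct^{-s})^r .
\]
Combining these bounds with \eqref{eq:total} gives $|\mathcal L_r|\le\big(Ct^{-d/(1-s)-2s}\big)^r\le(Ct^{-D})^r$, as required.
\end{proof}

\end{document}
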